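# A Short Proof of Linear Regret for Truthful Two-stage Ad Auctions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a repeated two-stage ad auction, a bandit algorithm shortlists at most $k$ of $n$ advertisers, and a second-price auction picks the winner from the shortlist. Li et al. (KDD 2024) showed that every stochastically truthful algorithm has $\Omega(T)$ regret. Their proof combines Myerson's lemma, a numerical example of non-monotone optimal allocation, and a limiting argument. We give a proof that needs none of these. We construct a market in which one advertiser never pays, so truthfulness forbids giving her more impressions when she bids more. A single formula for welfare then yields regret at least $VT/(16k)$ on one of two fixed instances, where $V$ bounds the values. This holds for every horizon $T$ and all $n>k\ge1$. Separately, we give a short proof of the accompanying $O(T^{2/3})$ approximation regret bound.

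## KEYWORDS

Truthfulness, Two-stage Auctions, Combinatorial Bandits, Regret Lower Bounds

## 1 INTRODUCTION

An advertising platform rarely has time to compute an accurate click-through rate (CTR) for every ad. It therefore draws up a shortlist, predicts CTRs for the shortlisted ads, and auctions the slot among them. The auction is truthful for a fixed shortlist. However, a good shortlist depends on the bids, and this gives advertisers a reason to misreport.

Li et al. [7] model the repeated choice of shortlist as a combinatorial bandit. Their central result, Theorem 1, says that truthfulness forces linear regret, even when it is required only in expectation. Their proof has three parts. Myerson's lemma [8] reduces truthfulness to monotonicity of the allocation. A comparison of shortlists at two bid vectors, in a numerical three-bidder example, shows that the optimal allocation is not monotone. A lemma on limiting play frequencies transfers this failure to any algorithm with sublinear regret.

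In this work, we observe that a non-monotone example is unnecessary. Suppose an advertiser wins only when all her shortlisted rivals have CTR zero. Then her second price is always zero, and she prefers whichever bid brings her the most impressions. Efficiency, on the other hand, requires shortlisting her when her value is high and excluding her when it is low. No algorithm can do this while keeping her honest.

Our contributions are as follows:

- We prove the impossibility theorem directly from the definitions, using one incentive constraint and one welfare identity.
- The proof gives an explicit bound for every $T$ and all $n>k\ge1$, whereas the argument in [7] is asymptotic and takes $n=3$, $k=2$. The bound is tight up to an absolute constant when $n=k+1$.
- As an independent supplement, we prove Theorem 2 of [7], with the same constant, by a variance computation in place of tail bounds.

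## 2 MODEL AND PRELIMINARIES

We use the model of [7]. There are $n\ge2$ bidders, $T$ rounds, and a shortlist capacity $k\le n$. Bidder $i$ has a private value $v_i\in[0,V]$ and submits one bid $b_i\in[0,V]$ before play begins. Her CTR in round $t$ is $c_{it}\sim D_i$, where $D_i$ is a distribution on $[0,1]$. All CTRs are independent, and $D$ denotes the product of the $D_i$. Round $t$ has two stages.

- **First stage.** The algorithm chooses $K_t\subseteq[n]$ with $|K_t|\le k$. It may use the bids, past observations, and internal randomness.
- **Second stage.** The CTRs of the bidders in $K_t$ are revealed. The bidder $i\in K_t$ with the largest score $b_ic_{it}$ wins and pays $\max_{j\in K_t\setminus\{i\}}b_jc_{jt}/c_{it}$. Ties are broken consistently, and the price is zero if there is no positive competing score.

The second stage is fixed, so an algorithm controls only the shortlists [7, Definition 1 and footnote 5]. Let $X_i$ be the number of rounds that bidder $i$ wins, and let $P_i$ be her total payment.

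**Definition 1.** *An algorithm is stochastically truthful if, for all $D$, $i$, $v_i$ and $\mathbf b_{-i}$, the bid $b_i=v_i$ maximizes the expected utility $\mathbb E[v_iX_i-P_i]$.*

**Definition 2.** *For an instance $(D,\mathbf b)$, let $R_D(K)=\mathbb E_{\mathbf c\sim D}[\max_{i\in K}b_ic_i]$, with $R_D(\emptyset)=0$, and let $\mathrm{OPT}_D=\max_{|K|\le k}R_D(K)$. The regret is*

$$Reg(T)=T\cdot\mathrm{OPT}_D-\mathbb E\sum_{t=1}^TR_D(K_t).$$

## 3 IMPOSSIBILITY RESULT

We prove Theorem 1 of [7] in the following quantitative form.

**Theorem 1.** *Let $n>k\ge1$. There are two instances $\mathcal I_-$ and $\mathcal I_+$ such that, for every $T\ge1$ and every stochastically truthful algorithm, the regrets on these instances satisfy*

$$Reg_-(T)+Reg_+(T)\ge\frac{VT}{8k}.$$

*In particular, the worst-case regret on this instance set is at least $VT/(16k)=\Omega(T)$.*

Put $q=1/(2k)$ and consider the following market.

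- Bidder 1 always has CTR $1$. She bids $zV$, where $0<z<1$.
- Every other bidder, called a *rival*, bids $V$. His CTR is $1$ with probability $q$ and $0$ otherwise.

The instances $\mathcal I_-$ and $\mathcal I_+$ take $z=q-q/2$ and $z=q+q/2$, respectively.

*Proof of Theorem 1.* Let $A_\pm$ be bidder 1's expected number of wins on $\mathcal I_\pm$.

**Incentives.** Bidder 1 wins exactly when she is shortlisted and every shortlisted rival has CTR $0$. Hence she never pays. If her value is $qV/2$, her expected utility is $(qV/2)A_-$ when she bids truthfully and $(qV/2)A_+$ when she bids as in $\mathcal I_+$. Truthfulness gives

$$A_-\ge A_+.\tag{1}$$

**Welfare.** Her winning probability within a shortlist $K$ is $w(K)=(1-q)^{|K|-1}$ if $1\in K$, and $w(K)=0$ otherwise. For every $K$,

$$R_D(K)/V=1-(1-q)^{|K|}+(z-q)\,w(K).\tag{2}$$

Indeed, if $1\notin K$, both sides are the probability that some shortlisted rival has CTR $1$. If $1\in K$, both sides equal $1-w(K)+z\,w(K)$.

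**Regret.** The term $1-(1-q)^{|K|}$ is largest when $|K|=k$. So for any set $S$ of size $k$, (2) gives

$$\mathrm{OPT}_D-R_D(K_t)\ \ge\ R_D(S)-R_D(K_t)\ \ge\ V(z-q)\bigl(w(S)-w(K_t)\bigr).$$

On $\mathcal I_-$, let $S$ consist of $k$ rivals. On $\mathcal I_+$, let $S$ consist of bidder 1 and $k-1$ rivals, so that $w(S)\ge1-(k-1)q\ge1/2$. Since $K_t$ is independent of the CTRs of round $t$, we have $\mathbb E\sum_tw(K_t)=A_\pm$ on $\mathcal I_\pm$. Summing over rounds and taking expectations,

$$Reg_-(T)\ge\frac{qV}{2}\,A_-,\qquad Reg_+(T)\ge\frac{qV}{2}\Bigl(\frac T2-A_+\Bigr).$$

By (1), the sum of the two regrets is at least $qVT/4=VT/(8k)$. □

Identity (2) explains the construction. At value $qV$, bidder 1 contributes exactly as much to a shortlist as a rival does. The two instances lie on either side of this threshold. They share the same $D$, so the bound holds even if the algorithm knows the distributions.

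**Tightness.** Let $n=k+1$, and in each round omit one bidder uniformly at random. This mechanism is truthful, because it runs second-price auctions on shortlists that ignore the bids. It retains a highest-scoring bidder with probability at least $k/(k+1)$, so its regret is at most $VT/(k+1)$ on every instance. The order $VT/k$ is therefore optimal in this case.

**Variants of the model.** Both proofs establish the theorem of [7], but they extend beyond its model in different directions. The original argument uses only monotonicity, so it also covers other payment rules, which ours does not. Ours also covers utilities in which values and prices accrue per click, because bidder 1 has CTR $1$.

## 4 TRUTHFUL BANDIT MECHANISMS

In response to Theorem 1, Li et al. weaken the benchmark. This section shortens the analysis of their first mechanism and is independent of Section 3. We do not revisit their second, gap-dependent mechanism.

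For $\alpha\in(0,1)$, an *$\alpha$-approximation oracle* maps any $(D,\mathbf b)$ to a feasible $K$ with $R_D(K)\ge\alpha\mathrm{OPT}_D$. The *$\alpha$-approximation regret* $Reg^\alpha(T)$ is obtained by replacing $\mathrm{OPT}_D$ with $\alpha\mathrm{OPT}_D$ in the definition of regret.

The mechanism cycles through the bidders, $k$ at a time, for the first $N$ rounds. It then calls the oracle on the product $\hat D$ of the empirical distributions and plays the returned set $\hat K$ in all remaining rounds.

Put $M=((1+\alpha)nT)^{2/3}$. The exploration length in [7] is $N=km$ with $m=(\pi/2)^{1/3}M$. Since $M>3/2$, this lies in $[kM/2,\,2kM]$ whether $m$ is rounded up or down.

**Theorem 2** (Li et al. [7]). *For any integer $N\in[kM/2,\,2kM]$,*

$$Reg^\alpha(T)\le3kVM=3(1+\alpha)^{2/3}kVn^{2/3}T^{2/3}.$$

*Proof.* Each round costs at most $V$, so we may assume $T>2kM$. Then $M^{3/2}>nM$, which gives $M>n^2$ and $N\ge n$. Each bidder is therefore sampled a deterministic number of times that is at least

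$$s=\lfloor Nk/n\rfloor\ge Nk/(2n)\ge k^2M/(4n).$$

Let $F_i$ and $\hat F_i$ be the true and empirical CDFs, and put $d_i=\int_0^1|F_i(x)-\hat F_i(x)|\,dx$. Each $\hat F_i(x)$ is an average of at least $s$ independent indicators with mean $F_i(x)$. By Cauchy–Schwarz,

$$\mathbb E[d_i^2]\le\int_0^1\operatorname{Var}\hat F_i(x)\,dx\le\frac1{4s}\le\frac n{k^2M}.\tag{3}$$

Now fix the samples. Couple $D$ and $\hat D$ through their quantile functions, setting $c_i=F_i^{-1}(U_i)$ and $\hat c_i=\hat F_i^{-1}(U_i)$ for independent uniform $U_i\in(0,1)$. Then $\mathbb E_U|c_i-\hat c_i|=d_i$, since both are the area between the two CDFs. For every feasible $K$,

$$|R_D(K)-R_{\hat D}(K)|\le V\sum_{i\in K}d_i\le V\Bigl(k\sum_{i=1}^nd_i^2\Bigr)^{1/2}=:\varepsilon.$$

The oracle guarantee now yields

$$R_D(\hat K)\ge\alpha\mathrm{OPT}_{\hat D}-\varepsilon\ge\alpha\mathrm{OPT}_D-(1+\alpha)\varepsilon.$$

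By (3) and Jensen's inequality, $\mathbb E[\varepsilon]\le Vn/\sqrt{kM}$. Hence

$$Reg^\alpha(T)\le NV+(1+\alpha)T\,\mathbb E[\varepsilon]\le2kVM+VM/\sqrt k\le3kVM.\qquad\square$$

## 5 RELATED WORKS

**Two-stage Auctions.** The closest work is Li et al. [7]. The model, the impossibility theorem, and the use of two instances that differ in one bid are theirs. They in turn credit Goel et al. [6] with a single-round impossibility result for ex-post truthfulness, obtained from a construction similar to their own.

The incentive behind (1) has also appeared before. In two-round auctions without CTRs, Zhong et al. [9, Theorem 3.1] show that admission probabilities must be constant over a range of bids, because otherwise a bidder could improve her chance of admission without changing her second-round outcome. In a model of sponsored questions, Bhawalkar et al. [2] split the VCG payment into a first-stage externality and an expected second price. Our instance can be viewed as making the second of these terms vanish. What we add is that instance and identity (2), which turn this incentive into a regret bound.

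**Truthful Bandit Mechanisms.** Babaioff et al. [1] proved an $\Omega(T^{2/3})$ lower bound for deterministic truthful mechanisms in one-stage auctions, where the obstacle is exploration. Comparing the regrets of two types on opposite sides of a threshold is a standard device. Chen et al. [5], for example, use it in procurement auctions with bandit learning.

**Combinatorial Bandits.** Chen et al. [4] analyze general rewards, including the maximum, through the Dvoretzky–Kiefer–Wolfowitz inequality, and [7] follows that approach. Section 4 keeps the algorithm and the oracle comparison of [7]. It replaces the tail bounds with the classical quantile coupling and variance estimate for empirical measures on the line; see Bobkov and Ledoux [3].

## 6 CONCLUSION

Linear regret in truthful two-stage auctions can be traced to a single advertiser who occupies a scarce place on the shortlist but is never charged for it. This observation gives a direct proof of the impossibility theorem for every horizon and every nontrivial shortlist size. The resulting bound is tight up to a constant for $n=k+1$. We have not determined the optimal dependence on $k$ when $n$ is much larger.
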